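# Welfarist Similarity Search without Attributes: What a Nearest Neighbor Oracle Can Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare functions give a principled way to diversify nearest neighbor search, but the existing formulation relies on explicit attributes. We study an attribute-free formulation. A query is a weighted set of $N$ intent vectors, and the goal is to return $k$ results that maximize the $p$-mean of the intents' utilities. The data is accessed only through one ordinary nearest neighbor oracle. A solution has *stretch* $\alpha$ if it matches the best welfare attainable when all distances are multiplied by $\alpha$.

Consider Euclidean data, an exact oracle, and a positive, continuous similarity that is non-increasing in distance. We characterize when stretch arbitrarily close to $1$ is achievable with a number of calls independent of the size and dimension of the dataset: exactly when an intent's contribution to welfare is convex in squared distance. This holds for Nash welfare ($p=0$), and for all $p\in[0,1]$, under every radial kernel that is positive definite in all dimensions. For the Gaussian kernel without smoothing, the optimal stretch jumps to $\sqrt2$ at every $p<0$. For reciprocal distance without smoothing, it is $1$ for $p\ge-2$ and $2^{1/2+1/p}$ for $p<-2$.

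All of these values are attained, within a factor $1+\varepsilon$, by one non-adaptive set of $N^{O(1/\varepsilon^2)}$ calls followed by a selection step that is exponential in $k$. The exponent $1/\varepsilon^2$ is optimal up to a constant factor. For Nash welfare with positive smoothing, in any metric space, we also show that $N$ exact calls and polynomial time give stretch $60$, up to a further factor $e^{-1/e-\varepsilon}$ in welfare.

## 1 Introduction

The $k$ nearest neighbors of a query are often nearly identical, and much work has gone into retrieving results that are both relevant and diverse. Most algorithms with provable guarantees fix a notion of diversity in advance and build it into the index. This is the case for diverse locality-sensitive hashing [AAI+13], for color-constrained search [AIK+25, CNX+26], and for multi-attribute quotas [OBS26].

Barman, Das, Gupta and Shiragur [BDGS26] proposed replacing quotas with welfare functions. Each attribute, such as a seller or a color, acts as an agent whose utility is the total similarity of its results. The objective is the Nash social welfare (NSW) of these agents, or more generally their $p$-mean welfare. Lowering $p$ from $1$ makes the objective more egalitarian. With one attribute per vector, they solve the problem using a separate nearest neighbor search for each attribute. With several attributes per vector, they approximate the logarithm of NSW by a greedy scan of the dataset. They leave open how to extend the approach to settings without explicit attributes.

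This paper takes up that question. We let the agents be the possible *intents* behind a query, each represented by a vector. Intents may be rewrites of an ambiguous query, or the several embeddings that describe a user's interests [PEZ+20]. Diversification over categorical intents goes back at least to [AGHI09]. Our intents arrive with the query, so we do not index the data by agent. We assume only a standard approximate nearest neighbor (ANN) index.

It is not clear that such an index is enough. A welfare-maximizing result is often a compromise, fairly close to many intents and the nearest neighbor of none. We therefore ask: *which welfare objectives can be optimized through an ordinary nearest neighbor oracle, and how well?*

In Euclidean space the answer depends on a convexity property, and Nash welfare lies exactly on its boundary. The table gives the optimal stretch for algorithms that make a number of exact oracle calls depending only on $N$ and $k$. Its lower bounds are for smoothing parameter $\eta=0$.

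| Similarity | $0\le p\le1$ | $-2\le p<0$ | $p<-2$ |
|---|---|---|---|
| Gaussian, $e^{-\beta r^2}$ | $1$ | $\sqrt2$ | $\sqrt2$ |
| Reciprocal distance, $1/(\delta+r)$ | $1$ | $1$ | $2^{1/2+1/p}$ |

The first column holds for every radial kernel that is positive definite in all dimensions. Thus Nash welfare is the most egalitarian $p$-mean that the oracle can serve almost losslessly under all such kernels. This is an algorithmic reason for choosing it, separate from the axiomatic ones.

The closest earlier problem is aggregate nearest neighbor search [PSTM04], which seeks a single point close to a group of queries. For the maximum distance, Li, Yao and Kumar [LYK11] obtain a $\sqrt2$-approximation by querying the center of the smallest enclosing ball. Our $\sqrt2$ bound extends this to lists and to all monotone objectives at once, and we show that it is optimal in the oracle model.

We use several classical ideas. Approximating a centroid by a short average is due to Maurey [Pis81] and, in clustering, to Inaba, Katoh and Imai [IKI94]. Improving an objective by moving toward a weighted centroid is the principle of the EM algorithm [DLR77]. Hiding a point from an oracle in high dimension follows Bárány and Füredi [BF87]. The sources of our rounding algorithm are given in Section 5.

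### Our Contributions

- For Euclidean data and continuous distance-based similarities, we characterize the $p$-mean objectives that admit stretch arbitrarily close to $1$ in the oracle model. We also determine the optimal stretch for the two kernels above (Theorem 1).
- We give one candidate pool that attains all of these Euclidean bounds (Theorem 2). It does not depend on the kernel, on $p$, or on the weights of the intents.
- We prove that beating these bounds takes $n^{\Omega(1)}$ calls on datasets of size $n$, even with two intents and one result (Theorem 4). We also prove that $N^{\Omega(1/\varepsilon^2)}$ calls are necessary for stretch $1+\varepsilon$, for Nash welfare with a suitable Gaussian kernel and smoothing parameter (Theorem 5).
- For Nash welfare with positive smoothing, we give a polynomial-time algorithm with constant stretch and constant loss in any metric space (Theorem 6). The guarantee is for NSW itself, not for its logarithm.

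## 2 Problem Formulation and Main Results

The dataset is a set $P\subset\mathbb R^d$ of $n$ vectors, and a *list* is a size-$k$ subset of $P$. The norm is Euclidean. A *kernel* is a continuous non-increasing function $g:[0,\infty)\to(0,\infty)$.

A query is a set $X$ of $N$ intents with probability weights $(\mu_x)_{x\in X}$. As in [BDGS26], utilities are additive:
$$u_x(S)\coloneqq\sum_{v\in S}g(\|x-v\|).$$
For $p\in(-\infty,1]$, write $\psi_p(u)=u^p/p$ if $p\ne0$, and $\psi_0(u)=\log u$. Each $\psi_p$ is increasing. For a smoothing parameter $\eta\ge0$, the $p$-mean welfare is
$$M_p(S)\coloneqq\psi_p^{-1}\Big(\sum_{x\in X}\mu_x\,\psi_p\big(\eta+u_x(S)\big)\Big),\qquad \mathrm{NSW}\coloneqq M_0 .$$

**Example 1 (Attributes as intents).** Suppose each vector $v$ has one attribute $\ell(v)$, and $g$ tends to zero. Replace $v$ by $(v,Le_{\ell(v)})$, and replace a query $q$ by the equally weighted intents $(q,Le_\ell)$. As $L\to\infty$, the objective becomes the single-attribute objective of [BDGS26].

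**Definition 1 (Stretch).** For $\alpha\ge1$, let $\mathrm{OPT}_\alpha$ be the maximum welfare of a list when $g(r)$ is replaced by $g(\alpha r)$. A list $S$ has *stretch* $\alpha$ if $M_p(S)\ge\mathrm{OPT}_\alpha$.

This is the welfare analogue of the usual ANN guarantee. For $g(r)=1/(\delta+r)$ with $\delta>0$, we have $g(\alpha r)\ge g(r)/\alpha$. For this kernel, stretch $\alpha$ therefore implies a multiplicative $1/\alpha$-approximation.

**Definition 2 (Oracle).** For $\omega\ge1$, an $\omega$-approximate oracle maps a point $y$ to a list $\mathtt{ANN}(y)$ such that $\|y-a\|\le\omega\|y-v\|$ for all $a\in\mathtt{ANN}(y)$ and $v\in P\setminus\mathtt{ANN}(y)$. It is *exact* if $\omega=1$.

This is somewhat stronger than the rank-by-rank guarantee used in [BDGS26]. It can be implemented by $k$ successive queries to an $\omega$-approximate index that supports deletions. An *oracle algorithm* accesses $P$ only through the oracle. It may be randomized and adaptive, may query arbitrary points, and may use unlimited computation.

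**Example 2 (Searching for each intent is not enough).** Let $k=1$, let $X=\{e_1,\dots,e_N\}$ have equal weights, and let $P=\{0\}\cup\{1.9e_i\}_{i\le N}$. The origin is at distance $1$ from every intent. The nearest neighbor of $e_i$, however, is $1.9e_i$, which is at distance more than $2$ from all other intents. Querying the average of two distinct intents finds the origin.

### 2.1 Our Results

**Definition 3.** For $z\ge2$, the objective $(g,p,\eta)$ is *$z$-convex* if the function
$$s\mapsto\psi_p\big(\eta+g(s^{1/z})\big)$$
is convex on $[0,\infty)$.

Let $\alpha^*(g,p,\eta)$ be the infimum of the stretches that an oracle algorithm can achieve on all Euclidean instances, with probability at least $1/2$, using a number of exact calls bounded in terms of $N$ and $k$. The bound may depend on the objective and the stretch, but not on $n$ or $d$.

We call $g$ *positive definite* if $g(\|x-v\|)$ is a positive definite kernel in every dimension. Examples are $e^{-\beta r^2}$, $e^{-\beta r}$, and the reciprocal distance $1/(\delta+r)$ used in [BDGS26].

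**Theorem 1.** *Let $g$ be a kernel, $p\le1$ and $\eta\ge0$.*

1. *We always have $\alpha^*\le\sqrt2$. Moreover, $\alpha^*=1$ if and only if $(g,p,\eta)$ is $2$-convex.*
2. *If $g$ is positive definite and $p\in[0,1]$, then $\alpha^*=1$.*
3. *If $g(r)=e^{-\beta r^2}$ with $\beta>0$, and $\eta=0$, then $\alpha^*=\sqrt2$ for every $p<0$.*
4. *If $g(r)=1/(\delta+r)$ with $\delta>0$, then $\alpha^*=1$ for $p\ge-2$. For $p<-2$ we have $\alpha^*\le2^{1/2+1/p}$, with equality when $\eta=0$.*

**Algorithmic Results in Euclidean Space.** All upper bounds in Theorem 1 come from the same pool of candidates.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, $t=\lceil4/\varepsilon^2\rceil$ and $\gamma=(1+\varepsilon)\omega$. Algorithm 1 makes at most $N^t$ non-adaptive calls to an $\omega$-approximate Euclidean oracle. It returns a pool $F\subseteq P$ with the following properties.*

1. *For every $z\ge2$, every $z$-convex objective and all weights $\mu$, the pool contains a list of stretch $2^{1/2-1/z}\gamma$.*
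2. *For every list $\{v_1,\dots,v_k\}$, the pool contains a list $\{a_1,\dots,a_k\}$ with $\|x-a_i\|\le\sqrt2\,\gamma\,\|x-v_i\|$ for all $i$ and all $x\in X$.*

**Corollary 3.** *Suppose the objective is $2$-convex. After the calls of Theorem 2, a list of stretch $\gamma$ can be found in time $(kN^t)^k\,\mathrm{poly}(N,k,d)$. If also $p=0$ and $\eta=1$, a list $S$ with $\log\mathrm{NSW}(S)\ge(1-1/e)\log\mathrm{OPT}_\gamma$ can be found in time $\mathrm{poly}(kN^t,d)$.*

For fixed $N$, $k$ and $\varepsilon$, the total query time is thus sublinear in $n$ whenever the oracle's query time is.

**Lower Bounds for Oracle Algorithms.** The next two theorems hold for $k=1$, equal weights and an exact oracle. They apply to all oracle algorithms that succeed with probability at least $1/2$.

**Theorem 4.** *Let $f(s)=\psi_p(\eta+g(\sqrt s))$. Suppose that $0<s_1<s_2$ and $\alpha\ge1$ satisfy*
$$f\Big(\alpha^2\,\frac{s_1+s_2}2\Big)>\frac{f(s_1)+f(s_2)}2. \tag{1}$$
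*Then, for every $d\ge2$, achieving stretch $\alpha$ on instances in $\mathbb R^{d+1}$ with two intents and $n\le2\cdot3^d+1$ requires at least $\frac12\exp\big(\frac{ds_1}{8s_2}\big)-1$ calls.*

**Theorem 5.** *Let $\varepsilon\le1/100$, $m=\lfloor(100\varepsilon)^{-2}\rfloor$ and $N\ge(256m)^2$. There are a Gaussian kernel and an $\eta>0$ for which finding a list with $\mathrm{NSW}(S)\ge\frac12\mathrm{OPT}_{1+\varepsilon}$, on instances in $\mathbb R^N$ with $N$ intents, requires at least $\frac12N^{m/2}-1$ calls.*

**Polynomial Time in General Metrics.** The definitions above make sense in any metric space.

**Theorem 6.** *Consider Nash welfare in any metric space, with any kernel $g$ and $\eta>0$. For $\varepsilon\in(0,1]$, Algorithm 2 makes $N$ calls to an $\omega$-approximate oracle and returns a list $S$ with*
$$\mathrm{NSW}(S)\ge e^{-1/e-\varepsilon}\,\mathrm{OPT}_{20(2+\omega)}.$$
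*Its remaining running time is polynomial in $N$, $k$, $1/\varepsilon$, $\log(1+g(0)/\eta)$, and the logarithm of the aspect ratio of the intents and retrieved points.*

## 3 Retrieval in Euclidean Space

> **Algorithm 1: `AveragedFetch`**
>
> **Input:** Intents $X$ and an integer $t$.
>
> 1. For every multiset $\{x_1,\dots,x_t\}$ of intents, call $\mathtt{ANN}\big(\frac1t\sum_i x_i\big)$.
> 2. Return the union $F$ of the retrieved lists.

We use the oracle only through the following property.

**(R)** *Let $v\in P$, and let $B\subseteq P\setminus\{v\}$ have fewer than $k$ points. For every $y$, the list $\mathtt{ANN}(y)$ contains a point $a\notin B$ with $\|y-a\|\le\omega\|y-v\|$.*

Indeed, if $v$ is returned, take $a=v$. Otherwise take any returned point outside $B$.

### 3.1 Proofs of Theorem 2 and Corollary 3

The proof rests on two lemmas, which we prove at the end of the section. The first says that every data point can be simulated by a lottery over the pool, for all intents simultaneously.

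**Lemma 7.** *For $v$ and $B$ as in (R), there is a distribution $\pi$ on $F\setminus B$ such that*
$$\mathbb E_{a\sim\pi}\|x-a\|^2\le\gamma^2\|x-v\|^2\qquad\text{for all }x\in X.$$

The second shows that reweighting such a lottery controls its higher moments.

**Lemma 8.** *Let $\pi$ be a finitely supported distribution on $\mathbb R^d$, and let $Q(x)=\mathbb E_{a\sim\pi}\|x-a\|^2$.*

1. *For every $z\ge2$, there is a distribution $\lambda$ on the support of $\pi$ with $\mathbb E_{a\sim\lambda}\|x-a\|^z\le2^{z/2-1}Q(x)^{z/2}$ for all $x$.*
2. *Some point $a$ in the support satisfies $\|x-a\|^2\le2Q(x)$ for all $x$.*

*Proof of Theorem 2.* Fix a list $\{v_1,\dots,v_k\}$. We replace its points one at a time. At step $i$, we apply Lemma 7 with
$$v=v_i,\qquad B=\{a_1,\dots,a_{i-1},v_{i+1},\dots,v_k\},$$
and choose $a_i$ from the support of $\pi$. Since $a_i\notin B$, the current $k$ points stay distinct. In particular, $v\notin B$ at every step. Choosing $a_i$ by Lemma 8(2) proves part 2.

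For part 1, put $\alpha=2^{1/2-1/z}\gamma$ and start from a list attaining $\mathrm{OPT}_\alpha$. We first check that $z$-convexity survives the addition of other results. For $A\ge0$, the map $w\mapsto\psi_p(A+\psi_p^{-1}(w))$ has derivative
$$\Big(\frac{u}{A+u}\Big)^{1-p}\qquad\text{at }w=\psi_p(u).$$
This is positive, and it is non-decreasing in $u$ because $p\le1$. The map is therefore increasing and convex. Hence
$$s\mapsto\psi_p\big(A+\eta+g(s^{1/z})\big) \tag{2}$$
is convex and non-increasing for every $A\ge0$.

At step $i$, define
$$A_x=\sum_{j<i}g(\|x-a_j\|)+\sum_{j>i}g(\alpha\|x-v_j\|).$$
Lemmas 7 and 8(1) give a distribution $\lambda$ on $F\setminus B$ with $\mathbb E_\lambda\|x-a\|^z\le\alpha^z\|x-v_i\|^z$ for all $x\in X$. Applying Jensen's inequality to (2) yields
$$\mathbb E_{a\sim\lambda}\sum_x\mu_x\,\psi_p\big(A_x+\eta+g(\|x-a\|)\big)\ \ge\ \sum_x\mu_x\,\psi_p\big(A_x+\eta+g(\alpha\|x-v_i\|)\big).$$
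So some $a_i\in F\setminus B$, at its true distances, is at least as good as $v_i$ at its stretched distances. After $k$ steps, $M_p(\{a_1,\dots,a_k\})\ge\mathrm{OPT}_\alpha$. ∎

*Proof of Corollary 3.* The pool has at most $kN^t$ points, so enumerating its lists proves the first claim. For $\eta=1$, the function $\log\mathrm{NSW}$ is monotone and submodular, and it vanishes on the empty set. The greedy algorithm on $F$ therefore achieves a $1-1/e$ fraction of the best value in $F$ [NWF78]. ∎

It remains to prove the two lemmas.

*Proof of Lemma 7.* By the minimax theorem, it suffices to show the following. For every probability vector $w$ on $X$, some $a\in F\setminus B$ satisfies
$$\sum_xw_x\|x-a\|^2\le\gamma^2\sum_xw_x\|x-v\|^2 .$$
Let $c=\sum_xw_xx$, $V=\sum_xw_x\|x-c\|^2$ and $h=\|c-v\|$. For every point $b$,
$$\sum_xw_x\|x-b\|^2=V+\|c-b\|^2 .$$

The average of $t$ independent draws from $w$ has expected squared distance $V/t$ from $c$. Hence Algorithm 1 queries some $y$ with $\|y-c\|\le\xi\coloneqq\sqrt{V/t}$. By (R), some $a\in F\setminus B$ satisfies
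$$\|c-a\|\le\xi+\omega\|y-v\|\le\omega(h+2\xi).$$
Since $2\xi\le\varepsilon\sqrt{V+h^2}$, we obtain
$$V+\|c-a\|^2\le\omega^2\big(V+(h+2\xi)^2\big)\le\omega^2\big(\sqrt{V+h^2}+2\xi\big)^2\le\gamma^2(V+h^2).\qquad∎$$

*Proof of Lemma 8.* Let $\bar a=\mathbb E_\pi a$ and $h^2=\mathbb E_\pi\|a-\bar a\|^2$, so that $Q(x)=\|x-\bar a\|^2+h^2$. If $h=0$, both claims are immediate. Otherwise put
$$b(a)=1+\frac{\|a-\bar a\|^2}{h^2},$$
which has mean $2$ under $\pi$. The triangle and Cauchy–Schwarz inequalities give
$$\|x-a\|^2\le\big(\|x-\bar a\|+\|a-\bar a\|\big)^2\le Q(x)\,b(a). \tag{3}$$
Some $a$ in the support has $b(a)\le2$, which proves part 2.

For part 1, set $\lambda(a)=\pi(a)\,b(a)^{1-z/2}/Z$, where $Z=\mathbb E_\pi b^{1-z/2}$. Jensen's inequality gives $Z\ge2^{1-z/2}$. By (3),
$$\mathbb E_\lambda\|x-a\|^z=\frac1Z\,\mathbb E_\pi\Big[\|x-a\|^2\Big(\frac{\|x-a\|^2}{b(a)}\Big)^{z/2-1}\Big]\le\frac{Q(x)^{z/2}}Z\le2^{z/2-1}Q(x)^{z/2}.\qquad∎$$

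## 4 Lower Bounds and the Optimal Stretch

In both constructions, $P$ consists of a fixed set of *decoys* and one random *hidden point*, which is the only acceptable answer. All points of $P$ have the same norm, so the oracle maximizes the inner product with the query. It breaks ties in a fixed order, with the hidden point last.

Suppose that every fixed query returns the hidden point with probability at most $\rho$. Suppose also that every fixed point equals the hidden point with probability at most $\rho$. Then an algorithm making $T$ calls succeeds with probability at most
$$(T+1)\rho. \tag{4}$$
To see this, fix the algorithm's coins and run it on the decoys alone. This determines at most $T$ queries and at most one output, all independent of the hidden point. The actual run is identical unless one of these queries returns the hidden point, so a union bound gives (4).

### 4.1 Proof of Theorem 4

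Put $a=\frac12\sqrt{s_2-s_1}$, $b=\sqrt{s_1}$ and $h=\sqrt{a^2+b^2}$. Note that $h^2\le s_2$.

Let $E$ be a maximal set of unit vectors in $\mathbb R^d$ with pairwise distances greater than $1$. A volume comparison gives $|E|\le3^d$. By maximality, every $y\in\mathbb R^d$ has some $u\in E$ with $\langle y,u\rangle\ge\|y\|/2$.

The instance lies in $\mathbb R\times\mathbb R^d$:

- the intents are $(a,0)$ and $(-a,0)$;
- the decoys are $(\pm a,bu)$ for $u\in E$;
- the hidden point is $(0,hw)$, for a uniformly random unit vector $w$.

All data points have norm $h$. Each decoy has squared distances $s_1$ and $s_2$ from the two intents. The hidden point has squared distance $a^2+h^2=(s_1+s_2)/2$ from both. By (1), no decoy has stretch $\alpha$.

On a query $(y_0,y)$, some decoy has inner product at least $a|y_0|+b\|y\|/2$. The hidden point is therefore returned only if
$$\langle y,w\rangle>\frac b{2h}\|y\|.$$
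For a unit vector $u$ and $0\le\tau<1$, the spherical cap bound [Bal97] states that $\Pr[\langle u,w\rangle\ge\tau]\le e^{-d\tau^2/2}$. Thus (4) holds with $\rho=\exp(-ds_1/(8s_2))$, and the theorem follows. ∎

### 4.2 Proof of Theorem 1

*Part 1.* Theorem 2(2) gives $\alpha^*\le\sqrt2$. Theorem 2(1) gives $\alpha^*=1$ for $2$-convex objectives.

Conversely, suppose the function $f$ of Theorem 4 is not convex. Since $f$ is continuous, it violates midpoint convexity at some $0<s_1<s_2$. By continuity again, (1) holds for some $\alpha>1$. Letting $d\to\infty$ in Theorem 4 gives $\alpha^*\ge\alpha$.

*Part 2.* By Schoenberg's theorem [Sch38], a positive definite kernel has the form $g(r)=\int_{[0,\infty)}e^{-\beta r^2}\,d\nu(\beta)$ for a finite nonnegative measure $\nu$. Hölder's inequality shows that $s\mapsto\log(\eta+g(\sqrt s))$ is convex. This is $2$-convexity for $p=0$. For $p>0$, compose with the increasing convex map $w\mapsto e^{pw}/p$.

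*Part 3.* Let $z=-p>0$ and $1\le\alpha<\sqrt2$. Choose $\kappa\in(0,1)$ with $\alpha^2(1+\kappa)/2<1$, and set $s_1=\kappa s_2$. Condition (1) follows from
$$\exp\Big(z\beta\,\alpha^2\,\frac{1+\kappa}2\,s_2\Big)<\frac12\exp(z\beta s_2),$$
which holds for large $s_2$. Hence $\alpha^*=\sqrt2$.

*Part 4.* The kernel is positive definite, so assume $z=-p>0$. For $q\ge1$, the function $(\delta+s^{1/q})^q$ is concave, because its derivative $(1+\delta s^{-1/q})^{q-1}$ is non-increasing. Take $q=\max\{2,z\}$. Then $(\delta+s^{1/q})^z$ is also concave, so $(g,p,0)$ is $q$-convex. By (2), so is $(g,p,\eta)$ for every $\eta\ge0$. Theorem 2(1) gives the upper bounds.

For the lower bound, let $z>2$, $\eta=0$ and $1\le\alpha<2^{1/2-1/z}$. Choose $\kappa\in(0,1)$ with $\alpha^z\big(\frac{1+\kappa}2\big)^{z/2}<\frac12$, and set $s_1=\kappa s_2$. For large $s_2$,
$$\Big(\delta+\alpha\sqrt{\tfrac{1+\kappa}2\,s_2}\Big)^z<\tfrac12\big(\delta+\sqrt{s_2}\big)^z,$$
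which implies (1). ∎

**Remark 1.** Theorems 1 and 2 also hold when an intent's utility is the maximum similarity in the list instead of the sum. The function (2) is then replaced by the maximum of a constant and a convex non-increasing function. The lower bounds have $k=1$ and are unaffected.

### 4.3 Proof of Theorem 5

The intents are $e_1,\dots,e_N$. There are two kinds of decoys:

- *sparse* decoys are all vectors with exactly $m$ nonzero entries, each equal to $\pm1/\sqrt m$;
- *dense* decoys are all vectors with exactly $16m$ nonzero entries, each equal to $\pm1/(4\sqrt m)$.

The hidden point is $\mathbf 1_H/(2\sqrt m)$, where $H\subseteq[N]$ is a uniformly random set of size $4m$. All of these are unit vectors.

*The hidden point is rarely returned.* Fix a query $y$. Let $J$ be the set of its $16m$ largest coordinates in absolute value, and let $b=\min_{i\in J}|y_i|$. Let $A$ and $B$ be the largest inner products of $y$ with a sparse and a dense decoy, respectively. The $m$ largest values $|y_i|$ sum to $\sqrt m\,A$, and $B\ge4\sqrt m\,b$.

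If $|H\cap J|\le m$, the hidden point has inner product at most
$$\frac{\sqrt m\,A+4mb}{2\sqrt m}\le\frac{A+B}2,$$
so it is not returned. The probability that $|H\cap J|>m$ is at most
$$\binom{4m}m\Big(\frac{16m}N\Big)^m\le\Big(\frac{256m}N\Big)^m\le N^{-m/2}.$$
The probability of guessing $H$ is smaller still. Thus (4) holds with $\rho=N^{-m/2}$.

*No decoy is acceptable.* Put $\theta=1/(4\sqrt m)$ and $\beta=16N$. Take $g(r)=e^{-\beta r^2/2}$ and $\eta=e^{-\beta(1-\theta)}$. For a unit vector $v$,
$$N\log\frac{\mathrm{NSW}(\{v\})}\eta=\sum_i\log\big(1+e^{\beta(v_i-\theta)}\big).$$
For a decoy, this is at most $\beta\sum_i(v_i-\theta)_++N\log2\le\frac34\beta\sqrt m+N\log2$.

Now stretch the distances of the hidden point by $1+\varepsilon$. This lowers each exponent by at most $\beta\big((1+\varepsilon)^2-1\big)\le\beta/(32\sqrt m)$. The coordinates in $H$ therefore give
$$N\log\frac{\mathrm{OPT}_{1+\varepsilon}}\eta\ \ge\ \frac{4m\beta}{\sqrt m}\Big(\frac12-\frac14-\frac1{32}\Big)=\frac78\beta\sqrt m .$$
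The two bounds differ by $2N\sqrt m-N\log2>N\log2$. Hence every decoy has welfare below $\frac12\mathrm{OPT}_{1+\varepsilon}$. ∎

## 5 Nash Welfare in Polynomial Time

In this section $D(\cdot,\cdot)$ is an arbitrary metric. We fetch the neighbors of each intent, solve a linear program over the resulting pool, and round its solution.

The relaxation and the $e^{1/e}$ analysis adapt ideas from Nash welfare allocation [CG15, BKV18, FL24, FHL]. The ordering lemma below uses the greedy ball selection of [CKMN01] at every scale, in the spirit of [CGK16]. The final step is systematic sampling [Mad49].

### 5.1 Algorithm for General Metrics

For a pool $F$, write $a_{xv}=g(20\,D(x,v))$. Let $\chi(s)=\min\{s,1\}+\log_+s$, where $\log_+s=\log\max\{s,1\}$. For $y\in[0,1]^F$ and $h>0$, define
$$U_x(y,h)=\log h-1+\frac\eta h+\sum_{v\in F}y_v\,\chi\Big(\frac{a_{xv}}h\Big).$$
Let $\mathcal H$ consist of the numbers $\eta(1+\varepsilon)^j$ for $j=0,1,\dots$, up to the first one that is at least $\eta+kg(0)$.

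> **Algorithm 2: `MetricNash`**
>
> **Input:** Intents $X$ with weights $\mu$.
>
> 1. Set $F=\bigcup_{x\in X}\mathtt{ANN}(x)$.
> 2. By linear programming, maximize $\sum_x\mu_x\min_{h\in\mathcal H}U_x(y,h)$ over $y\in[0,1]^F$ with $\sum_vy_v=k$.
> 3. Order $F$ as in Lemma 9. In this order, partition $[0,k)$ into half-open segments of lengths $y_v$.
> 4. For $\theta\in[0,1)$, let $S_\theta$ be the set of points whose segments meet $\theta+\mathbb Z$. Return the $S_\theta$ of largest Nash welfare.

Each $S_\theta$ has exactly $k$ points, because $y_v\le1$. There are at most $|F|+1$ distinct sets $S_\theta$.

### 5.2 Proof of Theorem 6

Write $B(x,r)=\{v\in F:D(x,v)\le r\}$ and $y(I)=\sum_{v\in I}y_v$. We use two lemmas, proved after the theorem.

**Lemma 9.** *Given $y$, one can order $F$ in polynomial time so that the following holds. For every $x\in X$ and $r\ge0$, some set $I$ of consecutive points satisfies $I\subseteq B(x,20r)$ and $y(I)\ge y(B(x,r))$.*

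**Lemma 10.** *For uniformly random $\theta$ and every $x\in X$,*
$$\mathbb E\log\big(\eta+u_x(S_\theta)\big)\ge\min_{h\in\mathcal H}U_x(y,h)-\frac1e-\varepsilon .$$

*Proof of Theorem 6.* We first bound the loss from restricting to $F$. Take $v$ and $B$ as in (R), and let $x^*$ be the intent closest to $v$. Applying (R) at $x^*$ gives $a\in F\setminus B$ such that, for all $x\in X$,
$$D(x,a)\le D(x,v)+D(v,x^*)+\omega D(x^*,v)\le(2+\omega)D(x,v).$$
Replace the points of a list attaining $\mathrm{OPT}_{20(2+\omega)}$ one at a time, as in the proof of Theorem 2. This gives a list $O\subseteq F$ with
$$\sum_x\mu_x\log\Big(\eta+\sum_{v\in O}a_{xv}\Big)\ge\log\mathrm{OPT}_{20(2+\omega)}. \tag{5}$$

Next we check that the linear program is a relaxation. The function $\chi$ is concave with $\chi(0)=0$, so it is subadditive. It also satisfies $s\ge\chi(s)\ge1+\log s$. Hence, for every $h$,
$$U_x(\mathbf 1_O,h)\ \ge\ \log h-1+\chi\Big(\frac{\eta+\sum_{v\in O}a_{xv}}h\Big)\ \ge\ \log\Big(\eta+\sum_{v\in O}a_{xv}\Big).$$
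By (5), the program has value at least $\log\mathrm{OPT}_{20(2+\omega)}$. Averaging Lemma 10 over $x$ shows that some $S_\theta$ has the claimed welfare.

The program has $|F|\le kN$ variables $y_v$, one auxiliary variable per intent, and $N|\mathcal H|$ constraints on the auxiliary variables. The error from rounding its coefficients can be absorbed into $\varepsilon$. This gives the stated running time. ∎

*Proof of Lemma 9.* Let $r_0$ be the least positive distance between $X$ and $F$. Set $r_i=4^ir_0$, and stop at the first $r_i$ that is at least the largest such distance. Starting from singletons, we build successively coarser partitions of $F$ into clusters.

At level $i$, let $H_x$ be the union of the current clusters that meet $B(x,r_i)$. Process the intents with nonempty balls in non-increasing order of $y(B(x,r_i))$. Select $x$ if $H_x$ is disjoint from all sets selected earlier at this level. Then merge each selected $H_x$ into a single cluster.

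After level $i$, every cluster has diameter at most $4r_i$. This follows by induction, since a merged cluster has diameter at most $2r_i+2\cdot4r_{i-1}=4r_i$.

Consider an intent $x$ with $B(x,r_i)\neq\emptyset$. The set $H_x$ shares a cluster of the previous level with a set $H_{x'}$ selected no later than the turn of $x$, possibly with $x'=x$. The shared cluster meets $B(x,r_i)$. Therefore
$$H_{x'}\subseteq B(x,5r_i)\qquad\text{and}\qquad y(H_{x'})\ge y(B(x',r_i))\ge y(B(x,r_i)).$$

The clusters of all levels form a laminar family, so we can order $F$ to make every cluster consecutive. If $r<r_0$, the ball $B(x,r)$ has at most one point and the claim is trivial. Otherwise use the first level with $r_i\ge r$, or the last level if there is none. In both cases $B(x,r)\subseteq B(x,r_i)$ and $5r_i\le20r$. ∎

*Proof of Lemma 10.* Fix $x$. Let $a:[0,k)\to\mathbb R_+$ be the non-increasing step function that takes the value $a_{xv}$ on an interval of length $y_v$, for each $v\in F$. Let $\sigma_i$ be the $i$th largest similarity $g(D(x,v))$ among $v\in S_\theta$.

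*Step 1: the rounding dominates the fractional solution at every rank.* Let $b$ be a value of $a$. The set $\{v:a_{xv}\ge b\}$ is a ball $B(x,r)$ with $g(20r)\ge b$. Call its $y$-mass $m$.

Lemma 9 gives consecutive points of total mass $m'\ge m$, all with similarity at least $b$. The number of them in $S_\theta$ is $\lfloor m'\rfloor$ or $\lceil m'\rceil$, with mean $m'$. Hence
$$\Pr[\sigma_i\ge b]\ge\min\{1,(m-i+1)_+\}.$$
The right side is the probability that $a$ is at least $b$ at a uniform point of $[i-1,i)$. After enlarging the probability space, we thus obtain random variables $A_i\le\sigma_i$ such that $A_i$ is distributed as $a$ at a uniform point of $[i-1,i)$. We make no assumption on their joint distribution.

*Step 2: choosing a threshold.* By continuity, some $h\in[\eta,\eta+kg(0)]$ satisfies
$$h=\eta+\sum_vy_v\min\{a_{xv},h\}. \tag{6}$$
The points with $a_{xv}>h$ then have mass less than $1$. Together with (6), this gives
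$$U_x(y,h)=\log h+\sum_vy_v\log_+\frac{a_{xv}}h=\log h+\mathbb E\log_+\frac{A_1}h. \tag{7}$$

*Step 3: bounding the loss.* Let $T=\eta+\sum_i\min\{A_i,h\}$. By (6), $\mathbb ET=h$. Moreover,
$$\eta+u_x(S_\theta)\ \ge\ \max\{T,A_1\}\ \ge\ \min\{T,h\}\cdot\max\{1,A_1/h\}. \tag{8}$$

Put $l_0=h$ and $l_i=\min\{h,\inf_{[i-1,i)}a\}$. Since $a$ is non-increasing, $\min\{A_i,h\}\in[l_i,l_{i-1}]$. Thus $T\in[\tau h,(1+\tau)h]$, where $\tau h=\eta+\sum_{i=1}^kl_i$. We have $0<\tau\le1$ because $\eta>0$ and $\mathbb ET=h$.

The function $\log\min\{T,h\}$ is concave in $T$, so it lies above its chord on this interval. Therefore
$$\mathbb E\log\min\{T,h\}\ge\tau\log(\tau h)+(1-\tau)\log h\ge\log h-\frac1e .$$
Combining this with (7) and (8) gives $\mathbb E\log(\eta+u_x(S_\theta))\ge U_x(y,h)-1/e$.

Finally, some $h'\in\mathcal H$ lies in $[h,(1+\varepsilon)h]$. Every term of $U_x$ other than $\log h$ is non-increasing in $h$, so $U_x(y,h')\le U_x(y,h)+\varepsilon$. ∎

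**Remark 2 (General metrics force stretch 3).** Take the shortest-path metric of the complete bipartite graph between $X$ and a large set $C$, with one pendant vertex attached to each intent. Let the pendant vertices be the decoys, and let the hidden point be a random element of $C$. If ties favor decoys, only a query at the hidden point reveals it.

The hidden point is at distance $1$ from all intents. Each decoy is at distance $3$ from all but one. For Nash welfare with a Gaussian kernel, equal weights, $\eta=0$ and $k=1$, stretch below $\sqrt{9-8/N}$ therefore needs $\Omega(|C|)$ calls.

**Remark 3 (Polynomial time forces some stretch).** For some $\zeta>0$, it is NP-hard to distinguish graphs in which $k$ vertices cover all edges from graphs in which every $k$ vertices miss a $\zeta$ fraction of the edges [Pet94]. As in [ACKS15], take a data point $e_i$ for each vertex and an intent $e_i+e_j$ for each edge, with equal weights. Let $g(r)=e^{-\beta r^2}$, $\eta=e^{-3\beta}$ and $\alpha^2=1+\zeta$.

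In the first case, $\mathrm{OPT}_\alpha\ge e^{-\beta(1+\zeta)}$. In the second, every list has Nash welfare at most $(k+1)e^{-\beta(1+2\zeta)}$. Taking $\beta$ to be a large multiple of $\log(k+1)$ shows that, unless P = NP, no polynomial-time algorithm attains a constant fraction of $\mathrm{OPT}_\alpha$.

## 6 Conclusion

Welfarist search can be carried out without attributes, using one ordinary index. In Euclidean space, a nearest neighbor oracle supports stretch arbitrarily close to $1$ exactly for the objectives that are convex in squared distance. Nash welfare is the most egalitarian $p$-mean with this property under all positive definite radial kernels.

Several questions remain. We have not optimized the constant $20$ in Theorem 6, and we do not know the best polynomial-time stretch, or whether the theorem extends to all $p<0$. Our lower bounds concern oracle algorithms and do not rule out indexes designed for egalitarian objectives. Finally, the number of calls for small $\varepsilon$ is large in the worst case, and we have not tested how short the averages can be on real embeddings.
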